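# A SHORT PROOF OF THE ORACLE INEQUALITY FOR WARPED-BASES CONDITIONAL DENSITY ESTIMATION

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We give an elementary proof of the oracle inequality of Chagny [2013a] for a conditional density estimator built on a warped trigonometric basis and selected by a Goldenshluger-Lepski rule. As in that work, the distribution function of the design is estimated from an independent auxiliary sample, the warped density lies in a periodic Sobolev ball of order one in its first variable, and the dimensions of the models are restricted. A Chernoff bound for uniform spacings shows that, with high probability, empirical warping has norm at most 2 on every model and creates a negligible bias. A second-moment computation then controls the stochastic error. Talagrand's inequality and the Taylor expansions of the original proof are not needed. The warped density need not be bounded or continuously differentiable, the restrictions on the dimensions are weaker, and any penalty constant larger than 1 is allowed.

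Keywords: Conditional density. Model selection. Oracle inequality. Uniform spacings. Warped bases.

AMS Subject Classification 2020: 62G05; 62G07; 62G30.

## 1. INTRODUCTION

**1.1. Motivation.** Let $(X,Y)$ have a density on $A_1\times[0;1]$, where $A_1\subset\mathbb R$. Suppose that the density $f_X$ of $X$ is positive on $A_1$ and that its cumulative distribution function (c.d.f.) $F_X$ is invertible there. The target is the conditional density $\pi(x,y)$ of $Y$ given $X=x$. The pair $(F_X(X),Y)$ has density
$$h(u,y)=\pi(F_X^{-1}(u),y)$$
on $[0;1]^2$. One can therefore estimate $\pi$ by estimating $h$ and composing the result with an empirical c.d.f. Theorem 1 of Chagny [2013a] states that a projection estimator of this kind achieves the best squared-bias/variance trade-off in its collection, up to constants. The estimator is simple, but its analysis is long, because the empirical c.d.f. appears both in the coefficients and in the basis functions. Our purpose is to give a short analysis.

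**1.2. State of the art.** Kerkyacharian and Picard [2004] used warped bases in regression. Chagny [2013b] combined them with the selection method of Goldenshluger and Lepski [2011], and Chagny et al. [2019] studied multivariate warped kernels. Recently, Kist et al. [2026] obtained rates, with logarithmic losses, for least-squares estimators on empirically warped wavelets. These works concern other estimators, and the only proof we know of the theorem considered here is the original one.

That proof splits the loss into five terms. Two of them are split again several times, by Taylor expansions of the basis functions up to order three. The pieces are controlled by the inequality of Dvoretzky et al. [1956] and by Talagrand's inequality [Klein and Rio, 2005], which is applied to four different empirical processes.

The tools we use instead are classical. The representation of uniform spacings by exponential variables can be found in Pyke [1965]. Deviation bounds for weighted sums of spacings are well known, in forms much sharper than the one we need [Belomestny et al., 2023]. Comparing the norm of a band-limited function with a weighted sampling norm, through a bound on its derivative, is a standard argument in irregular sampling [Gröchenig, 1992]. The study of a quadratic error through a degenerate $U$-statistic appears in Hall [1984], and in Lerasle [2012] for model selection. Geometric grids of dimensions are familiar from blockwise shrinkage [Efromovich, 1999]. Finally, we compare the selected estimator with a fixed one as in Goldenshluger and Lepski [2011] and Chagny [2013a].

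**1.3. Generality about the method of proof.** Let $G$ be the empirical c.d.f. of the auxiliary sample after transformation by $F_X$. We treat warping as a linear operator,
$$Tt(u,y)=t(G(u),y).$$
The proof rests on three observations.

- With high probability, $\|Tt\|\le2\|t\|$ on all the models at once. The outer warping of the selected estimator then needs no stochastic analysis.
- For a basis function $\varphi_j$, the integral of $\varphi_j\circ G$ is exactly a weighted sum of uniform spacings. The weights are bounded whatever the frequency $j$. This replaces the Taylor expansions, in which each derivative costs a factor $j$.
- The stochastic error increases with the model, so it is enough to control it on a grid of $O(\ln^2 n)$ models. Second moments suffice for so few models.

**1.4. Organisation of the paper.** Section 2 recalls the estimator, and Section 3 states the theorem and compares it with the original. Section 4 contains the proof. It uses no result of Chagny [2013a].

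## 2. ESTIMATION STRATEGY

Let $n\ge2$. We observe independent copies $(X_i,Y_i)_{1\le i\le n}$ of $(X,Y)$ and, independently of them, an auxiliary sample $(X_{-i})_{1\le i\le n}$ of independent copies of $X$. We write $\hat F_n$ for the empirical c.d.f. of the auxiliary sample, and $\|\cdot\|$, $\langle\cdot,\cdot\rangle$ for the norm and scalar product of $L^2([0;1]^2)$.

**2.1. Approximation spaces.** As the letter $\pi$ is taken, let $\omega=6.28\ldots$ be the length of the unit circle. The trigonometric basis is
$$\varphi_1=1,\qquad\varphi_{2k}(u)=\sqrt2\cos(\omega ku),\qquad\varphi_{2k+1}(u)=\sqrt2\sin(\omega ku)\qquad(k\ge1).$$
For $\lambda=(j,k)$, put $e_\lambda(u,y)=\varphi_j(u)\varphi_k(y)$. For a pair $m=(m_1,m_2)$ of positive integers, put
$$D_{m_l}=2m_l+1,\qquad\mathbb D_m=D_{m_1}D_{m_2},\qquad\Lambda_m=\{1,\dots,D_{m_1}\}\times\{1,\dots,D_{m_2}\}.$$
The model $\mathbb S_m$ is spanned by $(e_\lambda)_{\lambda\in\Lambda_m}$. Let $\Pi_m$ be the orthogonal projection onto it. Then $\Pi_m\Pi_{m'}=\Pi_{m\wedge m'}$, where minima, maxima and inequalities between pairs are taken coordinatewise. Since $\cos^2+\sin^2=1$,
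$$\sum_{\lambda\in\Lambda_m}e_\lambda^2=\mathbb D_m\quad\text{on }[0;1]^2.\tag{1}$$
The collection of models is indexed by a product $\mathcal M_n=\mathcal I_n^{(1)}\times\mathcal I_n^{(2)}$ of nonempty finite sets of positive integers.

**2.2. Estimation on a fixed model.** The projection estimator of $h$ on $\mathbb S_m$ is
$$\hat h_m=\sum_{\lambda\in\Lambda_m}\hat a_\lambda e_\lambda,\qquad\hat a_\lambda=\frac1n\sum_{i=1}^ne_\lambda\big(\hat F_n(X_i),Y_i\big).$$

**2.3. Model selection.** Given a constant $c_1$, define
$$V(m)=c_1\frac{\mathbb D_m}n,\qquad A(m)=\max_{m'\in\mathcal M_n}\Big(\|\hat h_{m'}-\hat h_{m\wedge m'}\|^2-V(m')\Big)_+.$$
Let $\hat m$ minimise $A(m)+2V(m)$ over $\mathcal M_n$. The estimator of Chagny [2013a] is
$$\tilde\pi(x,y)=\hat h_{\hat m}\big(\hat F_n(x),y\big).$$
Its loss is measured in the norm given by $\|v\|_{f_X}^2=\int v^2(x,y)f_X(x)\,dx\,dy$. For $h\in L^2([0;1]^2)$, we set $h_m=\Pi_mh$ and $\pi_m^{F_X}(x,y)=h_m(F_X(x),y)$. A change of variable gives $\|\pi_m^{F_X}-\pi\|_{f_X}=\|h_m-h\|$.

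## 3. MAIN RESULT

**3.1. Anisotropic Sobolev ball.** A function $h\in L^2([0;1]^2)$ belongs to $W^2_{per}([0;1]^2,L,(1,0))$ when
$$\sum_{j,k\ge1}\omega^2\lfloor j/2\rfloor^2\,\langle h,e_{(j,k)}\rangle^2\le L^2.$$
The derivatives $\varphi_j'$ are pairwise orthogonal, with $L^2$ norms $\omega\lfloor j/2\rfloor\le4j$. Writing $\partial_1$ for the derivative in the first variable, we deduce that for such an $h$ and every $m$,
$$\|\partial_1h_m\|\le L,\qquad\text{and}\qquad\|\partial_1t\|\le4D_{m_1}\|t\|\quad\text{for }t\in\mathbb S_m.\tag{2}$$

**3.2. Nonasymptotic risk bound.**

**Theorem 1.** *Let $c_1>1$ and $h\in W^2_{per}([0;1]^2,L,(1,0))$. Suppose that, for some positive constants $C_a,C_b,C_c$, every $m\in\mathcal M_n$ satisfies*
$$D_{m_1}\le C_a\frac{\sqrt n}{\ln n}\qquad\text{and}\qquad C_b\ln^3n\le D_{m_2}\le C_c\sqrt n.\tag{3}$$
*Then*
$$\mathbb E\big[\|\tilde\pi-\pi\|_{f_X}^2\big]\le c\min_{m\in\mathcal M_n}\Big\{\frac{D_{m_1}D_{m_2}}n+\|\pi_m^{F_X}-\pi\|_{f_X}^2\Big\}+\frac Cn,\tag{4}$$
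*where $c$ depends only on $c_1$, and $C$ depends only on $\|h\|$, $L$, $c_1$, $C_a$, $C_b$ and $C_c$.*

**Remark 1.**

- This contains Theorem 1 of Chagny [2013a]. The conditions there are $D_{m_1}\le C_a(n/\ln^2n)^{1/3}$ and $C_b\ln^5n\le D_{m_2}\le C_c\sqrt n$. They imply (3), with $C_b/3$ in place of $C_b$, because $1/3\le\ln^2n\le n$ for $n\ge2$. The penalty constant used there exceeds 2.
- The original statement also asks that $h$ be bounded and $\mathcal C^1$ in its first variable. We use neither assumption, and $\|h\|_\infty$ does not enter the constants.
- The condition $c_1>1$ is the analogue of the threshold found by Lacour and Massart [2016] for kernel density estimators. We make no claim about $c_1\le1$.
- We have not tried to optimise the constants, and the value of $C$ given by the proof is very large.

## 4. PROOFS

Let $G$ be the empirical c.d.f. of the independent uniform variables $F_X(X_{-i})$, and let $Tt(u,y)=t(G(u),y)$. Since $\hat F_n=G\circ F_X$ on $A_1$,
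$$\|\tilde\pi-\pi\|_{f_X}=\|T\hat h_{\hat m}-h\|.\tag{5}$$
We write $\mathbb E_G$ for expectation given the auxiliary sample. The pairs $(F_X(X_i),Y_i)$ have density $h$ and are independent of that sample, so
$$\bar h_m:=\mathbb E_G[\hat h_m]=\sum_{\lambda\in\Lambda_m}\langle Te_\lambda,h\rangle\,e_\lambda.$$

### 4.1. Preliminary result

The following proposition contains all that we need to know about $G$. Put $\delta_n=252\sqrt{\ln n/n}$ and
$$B_j(v)=\int_0^v\big(\varphi_j(G(u))-\varphi_j(u)\big)\,du.$$

**Proposition 2.** *There is an event $\Omega$, determined by the auxiliary sample, such that $\mathbb P(\Omega^c)\le2n^{-3}$ and, on $\Omega$,*
$$|G(v)-v|\le\delta_n\quad\text{and}\quad|B_j(v)|\le\delta_n\qquad\text{for all }v\in[0;1]\text{ and }1\le j\le\sqrt n.$$

**Proof of Proposition 2.** Let $u_1<\dots<u_n$ be the ordered values of the $F_X(X_{-i})$, and put $u_0=0$, $u_{n+1}=1$ and $s_i=u_{i+1}-u_i$. We use the classical fact that $(s_0,\dots,s_n)$ has the law of $(E_0,\dots,E_n)/\sum_iE_i$, where the $E_i$ are independent standard exponential variables [Pyke, 1965].

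For numbers $w_0,\dots,w_n\in[-1;1]$ with average $\bar w$, and for $x>0$, we claim that
$$\mathbb P\Big(\sum_{i=0}^nw_is_i-\bar w>x\Big)\le e^{-nx^2/64}.\tag{6}$$
The event is empty if $x>2$. Otherwise, the numbers $b_i=w_i-\bar w-x$ satisfy $|b_i|\le4$ and $\sum_ib_i=-(n+1)x$. Take $\tau=x/32$, so that $|\tau b_i|\le1/4$. By Markov's inequality and the bound $(1-z)^{-1}\le e^{z+z^2}$ for $|z|\le1/2$, the probability in (6) equals
$$\mathbb P\Big(\sum_ib_iE_i>0\Big)\le\prod_i(1-\tau b_i)^{-1}\le e^{(n+1)(16\tau^2-\tau x)}=e^{-(n+1)x^2/64}.$$

Now take $x=18\sqrt{\ln n/n}$, so that the bound in (6) is at most $n^{-5}$. Apply it to the weights $w_i=\pm\varphi_j(i/n)\mathbf 1_{i<k}/\sqrt2$, for $j\le\sqrt n$ and $1\le k\le n$. There are at most $2n^2$ such choices, and $G=i/n$ on $[u_i;u_{i+1})$. Hence, on an event $\Omega$ with $\mathbb P(\Omega^c)\le2n^{-3}$, we have for all these $j$ and $k$
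$$\Big|\int_0^{u_k}\varphi_j\circ G-\frac1{n+1}\sum_{i=0}^{k-1}\varphi_j(i/n)\Big|\le\sqrt2\,x.$$
Since $\|\varphi_j'\|_\infty\le5j$, the Riemann sum in this display differs from $\int_0^{k/n}\varphi_j$ by at most $\sqrt2/(n+1)+5j/(2n)\le4/\sqrt n\le x/2$. Thus, on $\Omega$,
$$\Big|\int_0^{u_k}\varphi_j\circ G-\int_0^{k/n}\varphi_j\Big|\le2x\qquad(j\le\sqrt n,\ 0\le k\le n).\tag{7}$$

For $j=1$ this reads $|u_k-k/n|\le2x$, which also holds for $k=n+1$ because $1/n\le x$. Given $v\in[0;1]$, let $k=nG(v)$. Then $u_k\le v\le u_{k+1}$, so $|v-k/n|\le3x$ and $|v-u_k|\le5x$. In particular $|G(v)-v|\le\delta_n$. Moving both upper limits in (7) to $v$ gives $|B_j(v)|\le2x+8\sqrt2\,x\le14x=\delta_n$. $\square$

### 4.2. Proof of Theorem 1

**4.2.1. Main part of the proof.** Set $\sigma_m=\sqrt{\mathbb D_m/n}$ and $\beta_m=\|h-h_m\|$. We use two lemmas, proved in Sections 4.2.2 and 4.2.3.

**Lemma 3.** *If $6\delta_nD_{m_1}\le1$, then on $\Omega$:*

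*(a) $\|Tt-t\|\le\sqrt2\,\delta_n\|\partial_1t\|$ and $\|Tt\|\le2\|t\|$ for all $t\in\mathbb S_m$;*

*(b) $\|\bar h_m-h_m\|\le(\|h\|+2L)\,\delta_n\sqrt{D_{m_1}}$.*

**Lemma 4.** *If $6\delta_nD_{m_1}\le1$, then on $\Omega$,*
$$\mathbb E_G\Big[\big(\|\hat h_m-\bar h_m\|-\sigma_m\big)_+^2\Big]\le\frac{12\|h\|^2}n.$$

Let $\theta=c_1^{1/6}>1$, so that $\sqrt{V(m)}=\theta^3\sigma_m$. By (3), there is an integer $n_0\ge2$, depending only on $\|h\|,L,c_1,C_a,C_b,C_c$, with the following property. For $n\ge n_0$ and $m\in\mathcal M_n$, both $D_{m_1}$ and $D_{m_2}$ are at most $n$, and
$$6\delta_nD_{m_1}\le1,\qquad(\|h\|+2L)\,\delta_n\le(\theta^2-\theta)\sqrt{\frac{D_{m_2}}n},\qquad12\|h\|^2(1+\log_\theta n)^2\le D_{m_2}.\tag{8}$$
In the first three steps, we assume that $n\ge n_0$ and work on $\Omega$.

*Step 1: a bound for all the models.* For $l=1,2$, group the elements $m_l$ of $\mathcal I_n^{(l)}$ according to the value of $\lfloor\log_\theta D_{m_l}\rfloor$, and keep the largest element of each group. The product $\mathcal P\subset\mathcal M_n$ of the two resulting sets has at most $(1+\log_\theta n)^2$ elements. For each $m\in\mathcal M_n$ there is $p\in\mathcal P$ with $p\ge m$ and $\sigma_p\le\theta\sigma_m$. Define
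$$R=\max_{p\in\mathcal P}\big(\|\hat h_p-\bar h_p\|-\sigma_p\big)_+.$$
Bounding the maximum of the squares by their sum, we get from Lemma 4 and (8) that
$$\mathbb E_G[R^2]\le\sigma_m^2\qquad\text{for every }m\in\mathcal M_n.\tag{9}$$
For $m$ and $p$ as above, $\hat h_m-\bar h_m=\Pi_m(\hat h_p-\bar h_p)$ has norm at most $\theta\sigma_m+R$. By Lemma 3(b) and (8), $\|\bar h_m-h_m\|\le(\theta^2-\theta)\sigma_m$. Therefore
$$\|\hat h_m-h_m\|\le\theta^{-1}\sqrt{V(m)}+R\qquad\text{for every }m\in\mathcal M_n.\tag{10}$$

*Step 2: the selection rule.* Fix $m\in\mathcal M_n$. For every $m'\in\mathcal M_n$,
$$\hat h_{m'}-\hat h_{m\wedge m'}=(I-\Pi_m)(\hat h_{m'}-h_{m'})+\Pi_{m'}(h-h_m).$$
By (10), this function has norm at most $\theta^{-1}\sqrt{V(m')}+R+\beta_m$. The Cauchy-Schwarz inequality gives $(\theta^{-1}a+b)^2\le a^2+b^2/(1-\theta^{-2})$, so
$$A(m)\le\frac{(R+\beta_m)^2}{1-\theta^{-2}}.\tag{11}$$
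The functions $\hat h_{\hat m}-\hat h_{m\wedge\hat m}$ and $\hat h_m-\hat h_{m\wedge\hat m}$ involve disjoint sets of basis functions, so they are orthogonal. The definitions of $A$ and $\hat m$ then give
$$\|\hat h_{\hat m}-\hat h_m\|^2\le A(m)+V(\hat m)+A(\hat m)+V(m)\le2A(m)+3V(m).\tag{12}$$

*Step 3: the outer warping.* Write
$$T\hat h_{\hat m}-h=T(\hat h_{\hat m}-h_m)+(Th_m-h_m)+(h_m-h).$$
The function $\hat h_{\hat m}-h_m$ belongs to $\mathbb S_{m\vee\hat m}$, and $m\vee\hat m\in\mathcal M_n$. By Lemma 3(a) and (2),
$$\|T\hat h_{\hat m}-h\|\le2\|\hat h_{\hat m}-\hat h_m\|+2\|\hat h_m-h_m\|+\sqrt2\,\delta_nL+\beta_m.$$
By (8), $\sqrt2\,\delta_nL\le\theta^2\sigma_m$. With (10), (11) and (12), this shows that the right-hand side is at most $c'(\sigma_m+R+\beta_m)$, where $c'$ depends only on $\theta$. From (5) and (9) we conclude that
$$\mathbb E\big[\|\tilde\pi-\pi\|_{f_X}^2\mathbf 1_\Omega\big]\le6c'^2(\sigma_m^2+\beta_m^2)\qquad\text{for every }m\in\mathcal M_n.$$

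*Step 4: the remaining cases.* For any $n\ge2$ and $m\in\mathcal M_n$, identity (1), the Cauchy-Schwarz inequality and (3) give $\|\hat h_m\|_\infty\le\mathbb D_m\le2C_aC_cn$. By (5), we thus always have
$$\|\tilde\pi-\pi\|_{f_X}^2\le C_0n^2,\qquad C_0=(2C_aC_c+\|h\|)^2.$$
If $n\ge n_0$, the event $\Omega^c$ contributes at most $2C_0/n$ to the risk. If $n<n_0$, the whole risk is at most $C_0n_0^3/n$. This proves (4), with $c=6c'^2$ and $C=C_0n_0^3$. $\square$

**4.2.2. Proof of Lemma 3.** *(a)* Since $|G(u)-u|\le\delta_n$, the Cauchy-Schwarz inequality gives
$$|t(G(u),y)-t(u,y)|^2\le\delta_n\int_0^1\mathbf 1_{|v-u|\le\delta_n}\,|\partial_1t(v,y)|^2\,dv.$$
Integrating over $(u,y)$, we get $\|Tt-t\|^2\le2\delta_n^2\|\partial_1t\|^2$. By (2), it follows that $\|Tt-t\|\le4\sqrt2\,\delta_nD_{m_1}\|t\|\le\|t\|$, and hence $\|Tt\|\le2\|t\|$.

*(b)* Let $j\le D_{m_1}$. The hypothesis implies $j\le\sqrt n$, so $|B_j|\le\delta_n$. Define a bounded operator $K_j$ from $L^2([0;1]^2)$ to $L^2([0;1])$ by
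$$K_jt(y)=\int_0^1\big(\varphi_j(G(u))-\varphi_j(u)\big)\,t(u,y)\,du.$$
Let $t$ be a trigonometric polynomial. We integrate by parts and use $|t(1,y)|\le\int_0^1(|t|+|\partial_1t|)(u,y)\,du$ to obtain
$$|K_jt(y)|=\Big|B_j(1)\,t(1,y)-\int_0^1B_j(u)\,\partial_1t(u,y)\,du\Big|\le\delta_n\int_0^1\big(|t|+2|\partial_1t|\big)(u,y)\,du.$$
Hence $\|K_jt\|_{L^2([0;1])}\le\delta_n(\|t\|+2\|\partial_1t\|)$. Take $t=h_{(r,r)}$ and let $r\to\infty$. By (2),
$$\|K_jh\|_{L^2([0;1])}\le\delta_n(\|h\|+2L).$$
For $(j,k)\in\Lambda_m$, the coefficient of $e_{(j,k)}$ in $\bar h_m-h_m$ is $\int_0^1\varphi_k\,K_jh$. Bessel's inequality in $k$, followed by summation over $j\le D_{m_1}$, proves (b). $\square$

**4.2.3. Proof of Lemma 4.** By Lemma 3(a), every $g\in L^2([0;1]^2)$ satisfies
$$\sum_{\lambda\in\Lambda_m}\langle Te_\lambda,g\rangle^2=\sup_{t\in\mathbb S_m,\ \|t\|=1}\langle Tt,g\rangle^2\le4\|g\|^2.\tag{13}$$
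Put $\Phi_i=\sum_{\lambda\in\Lambda_m}(Te_\lambda)(F_X(X_i),Y_i)\,e_\lambda$ and $\eta_i=\Phi_i-\bar h_m$. Given the auxiliary sample, the $\eta_i$ are independent, identically distributed and centred, and their average is $\hat h_m-\bar h_m$. We have $\|\Phi_i\|=\sqrt{\mathbb D_m}$ by (1), and $\|\bar h_m\|\le2\|h\|$ by (13) with $g=h$. Setting $W=\frac2n\sum_{i<i'}\langle\eta_i,\eta_{i'}\rangle$, we obtain
$$n\|\hat h_m-\bar h_m\|^2=\frac1n\sum_{i=1}^n\|\eta_i\|^2+W\le\Big(\sqrt{\mathbb D_m}+2\|h\|+\frac{|W|}{2\sqrt{\mathbb D_m}}\Big)^2.\tag{14}$$

The terms of $W$ are conditionally centred and uncorrelated, so $\mathbb E_G[W^2]\le2\,\mathbb E_G[\langle\eta_1,\eta_2\rangle^2]$. We bound a variance by a second moment, first in $\Phi_1$ and then in $\Phi_2$. We then apply (13) with $g=h\,Te_{\lambda'}$, and finally (1):
$$\mathbb E_G[\langle\eta_1,\eta_2\rangle^2]\le\mathbb E_G[\langle\Phi_1,\Phi_2\rangle^2]=\sum_{\lambda,\lambda'\in\Lambda_m}\langle Te_\lambda,h\,Te_{\lambda'}\rangle^2\le4\sum_{\lambda'\in\Lambda_m}\|h\,Te_{\lambda'}\|^2=4\mathbb D_m\|h\|^2.$$
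Taking square roots in (14), we conclude that
$$n\,\mathbb E_G\Big[\big(\|\hat h_m-\bar h_m\|-\sigma_m\big)_+^2\Big]\le8\|h\|^2+\frac{\mathbb E_G[W^2]}{2\mathbb D_m}\le12\|h\|^2.\qquad\square$$

## REFERENCES

- D. Belomestny, P. Ménard, A. Naumov, D. Tiapkin, and M. Valko. Sharp deviations bounds for Dirichlet weighted sums with application to analysis of Bayesian algorithms. arXiv:2304.03056, 2023.
- G. Chagny. Warped bases for conditional density estimation. *Math. Methods Statist.*, 22(4):253–282, 2013a. We refer to the version hal-00641560v2.
- G. Chagny. Penalization versus Goldenshluger-Lepski strategies in warped bases regression. *ESAIM Probab. Stat.*, 17:328–358, 2013b.
- G. Chagny, T. Laloë, and R. Servien. Multivariate adaptive warped kernel estimation. *Electron. J. Stat.*, 13(1):1759–1789, 2019.
- A. Dvoretzky, J. Kiefer, and J. Wolfowitz. Asymptotic minimax character of the sample distribution function and of the classical multinomial estimator. *Ann. Math. Statist.*, 27:642–669, 1956.
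- S. Efromovich. *Nonparametric curve estimation*. Springer-Verlag, New York, 1999.
- A. Goldenshluger and O. Lepski. Bandwidth selection in kernel density estimation: oracle inequalities and adaptive minimax optimality. *Ann. Statist.*, 39(3):1608–1632, 2011.
- K. Gröchenig. Reconstruction algorithms in irregular sampling. *Math. Comp.*, 59:181–194, 1992.
- P. Hall. Central limit theorem for integrated square error of multivariate nonparametric density estimators. *J. Multivariate Anal.*, 14(1):1–16, 1984.
- G. Kerkyacharian and D. Picard. Regression in random design and warped wavelets. *Bernoulli*, 10(6):1053–1105, 2004.
- L. P. Kist, R. Fonseca, G. Ludwig, and A. Pinheiro. Warped wavelets Kolmogorov-Arnold networks. arXiv:2612.08267, 2026.
- T. Klein and E. Rio. Concentration around the mean for maxima of empirical processes. *Ann. Probab.*, 33(3):1060–1077, 2005.
- C. Lacour and P. Massart. Minimal penalty for Goldenshluger-Lepski method. *Stochastic Process. Appl.*, 126(12):3774–3789, 2016.
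- M. Lerasle. Optimal model selection in density estimation. *Ann. Inst. Henri Poincaré Probab. Stat.*, 48(3):884–908, 2012.
- R. Pyke. Spacings (with discussion). *J. Roy. Statist. Soc. Ser. B*, 27(3):395–449, 1965.
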